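# Exact Sample Moment Matching up to the Sharp Order in Kernel Density Estimation on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maity and Sengupta showed that moving the data lets a nonnegative kernel estimate with bandwidth $h$ reproduce a fixed number of sample moments up to an error $o(h^T)$. They asked whether the match can be made exact, at least for compact support. We show that it can, for a number of moments growing like $h^{-1/2}$, and we identify the sharp constant.

Let the density be supported on an interval of length $R$, continuous and positive inside it, with nonnegative power behaviour at the ends. Let the kernel be even, continuous, of bounded variation and exponentially decaying. Suppose that $h\to0$ while every window of width $h$ in the support is expected to hold many more than $\log n$ observations. Then the largest number $k_n$ of exactly matchable moments satisfies $k_n\sqrt{h/R}\to\sigma_*\in(0,\infty]$ almost surely, and arbitrary mixtures of the kernel have the same limit. We characterize when $\sigma_*$ is finite; it always is for the Gaussian kernel. Below the threshold, moves of size $O(h)$ suffice and the error rates of a higher-order kernel estimate are retained.

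KEY WORDS: Kernel density estimate, Exact moment matching, Data perturbation, Equal-weight quadrature, Entire functions

## 1 Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$, with empirical distribution $P_n$. For a probability density $K$, write $K_h=h^{-1}K(\cdot/h)$. We study kernel density estimates (KDEs) computed from perturbed data $y=(y_1,\dots,y_n)$,

$$\hat f_y(x)=\frac1n\sum_{i=1}^nK_h(x-y_i). \tag{1}$$

We ask how large $k$ can be if

$$\int x^j\hat f_y(x)\,dx=\frac1n\sum_{i=1}^nX_i^j,\qquad 1\le j\le k. \tag{2}$$

Jones (1991) solved (2) for $k=2$ by shrinking the data towards their mean. For general fixed $k$, Maity and Sengupta take $y_i=X_i+\sum_{r\le T}h^r\phi_{nr}(X_i)$, with polynomials $\phi_{nr}$ of degree at most $k-1$. Their main theorem gives (2) up to $o(h^T)$ almost surely, when all moments of $f$ are finite. Their second theorem, whose proof is sketched, gives pointwise mean squared error $O(n^{-4/5})$. Exact matching is left open, and compact support is singled out as the natural case.

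Other ways to impose moments include exponential tilting (Efron and Tibshirani, 1996), reweighting (Hall and Presnell, 1999) and minimum-distance sharpening (Braun and Hall, 2001). To our knowledge, this literature does not determine how many moments can be imposed at a given bandwidth. For Gaussian kernels, a given moment vector can be tested for feasibility through deconvolved Hankel matrices; see Lindsay (1989), Wu and Yang (2020), and the heat distance of Curto and di Dio (2021). We use the same criterion and find where it fails as the matrix grows.

Equation (2) is also an equal-weight quadrature problem. Peled (2009, Theorem 1.3) allows the target moments to be perturbed, but by an amount exponentially small in $k$. In our setting this reaches only logarithmically many moments. Kane (2015) and Gilboa and Peled (2015) obtain sharp node counts for given positive weights. Here the target is a deconvolved functional, whose positivity is the main issue.

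Under conditions (C1)–(C3) below, we replace the error $o(h^T)$ by zero and the fixed $k$ by any $k\le\tau\sqrt{R/h}$ with $\tau<\sigma_*$. For $\tau>\sigma_*$, no choice of locations and weights matches that many moments. For example, if $f$ is continuous and positive on its closed support and $h\asymp n^{-1/5}$, the maximal number of moments has exact order $n^{1/10}$.

We keep the estimate accurate by steering it towards a higher-order kernel estimate. That idea comes from Hall and Minnotte (2002) and Doosti and Hall (2016), following Choi and Hall (1999). What we add is that it is compatible with exact matching all the way to the threshold.

Section 2 defines the estimate. Section 3 states the results and gives examples. Proofs are in the Appendix.

## 2 Method

We work under the following conditions.

**(C1)** $K$ is an even, continuous probability density of bounded variation, and $K(t)\le Ce^{-c|t|}$ for some $c,C>0$.

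**(C2)** $f(x)=(b-x)^{\alpha_+}(x-a)^{\alpha_-}\varphi(x)$ on $[a,b]$ and $f=0$ elsewhere, where $\alpha_\pm\ge0$ and $\varphi$ is continuous and positive on $[a,b]$.

**(C3)** $h=h_n\to0$ and $nh^{1+\bar\alpha}/\log n\to\infty$.

Here $\bar\alpha=\max\alpha_\pm$. We also write $\underline\alpha=\min\alpha_\pm$ and $R=b-a$.

Let $M(s)=\int e^{st}K(t)\,dt$ and expand $1/M(s)=\sum_j\beta_js^j$ near zero. Then $\beta_0=1$, the odd coefficients vanish, and $|\beta_j|\le C^j$. For a polynomial $p$ put

$$Up=\sum_{j\ge0}\beta_jh^jp^{(j)},\qquad \Lambda_n(p)=\int Up\,dP_n .$$

On polynomials, convolution with $K_h$ is the operator $M(h\partial)$, where $\partial=d/dx$, and its inverse is $U$. This proves the following.

**Lemma 1.** *For a probability measure $\mu$, the density $\mu*K_h$ has the same first $k$ moments as the sample if and only if $\int p\,d\mu=\Lambda_n(p)$ for all $p$ of degree at most $k$.*

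Fix $k\ge2$ and an even integer $m\ge\bar\alpha+2$. The estimate is defined in three steps.

1. Let $W$ be $(1-t^2)_+$ times the polynomial of degree at most $4m$ for which $\int t^jW(t)\,dt=j!\beta_j$, $0\le j\le4m$. The kernel $H=W*K$ has integral one and vanishing moments of orders $1,\dots,4m$. Form the pilot estimate $\bar f_n=P_n*H_h$.

2. Let $d_n(x)$ be the distance from $x$ to $\{X_{(1)},X_{(n)}\}$, and let $n_0=\#\{i:d_n(X_i)\le h\}$. Set
$$w(x)=\frac{1+n_0\{1+d_n(x)/h\}^{-m}}{nh}.$$

3. Among all $y_1\le\dots\le y_n$ satisfying (2), minimize
$$\mathcal D(y)=\max_i\frac{|y_i-X_{(i)}|}{h}+\sup_x\frac{|\hat f_y(x)-\bar f_n(x)|}{w(x)} .$$

The feasible set is compact and $\mathcal D$ is continuous. Take a measurable choice of minimizer and call the resulting estimate $\hat f_n^*$. If the feasible set is empty, use the ordinary KDE. In either case $\hat f_n^*$ is a density of the form (1), and its definition does not involve $a$, $b$ or $\varphi$.

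## 3 Results

### 3.1 Exact Moment Matching

We first settle the question for fixed $k$. This needs only the implicit function theorem, and none of (C1)–(C3).

**Proposition 1.** *Fix $k\ge2$. Let $f$ be any density with $E|X|^{k(k-1)}<\infty$, and let $K$ have $k$ finite moments. There is $h_0>0$ such that, almost surely for all large $n$, the series $x+\sum_{r\ge1}h^r\phi_{nr}(x)$ of Maity and Sengupta converges for every $0<h<h_0$. The resulting estimate satisfies (2) exactly.*

When $k$ grows, the obstruction lies at the ends of the support. For $\alpha\ge0$ and $\tau>0$, let $\mathcal E_{\tau,\alpha}$ consist of the real entire functions $G$ such that $u\mapsto G(u^2)$ has exponential type at most $\tau$ and $\int_0^\infty G(t)^2t^\alpha dt<\infty$. Define

$$Q_\alpha(G)=\sum_{j\ge0}\beta_j\int_0^\infty (G^2)^{(j)}(t)\,t^\alpha\,dt .$$

The series converges absolutely by (6) below. With $\inf\emptyset=\infty$, put

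$$\sigma(K,\alpha)=\inf\{\tau:\ Q_\alpha(G)<0\text{ for some }G\in\mathcal E_{\tau,\alpha}\},\qquad \sigma_*=\min_\pm\sigma(K,\alpha_\pm).$$

Let $k_n$ be the largest $k$ for which (2) has a solution $y\in\mathbb R^n$. Let $k_n^{\rm mix}\ge k_n$ be the largest $k$ for which some mixture $\mu*K_h$, with $\mu$ any probability measure, has the first $k$ sample moments.

**Theorem 1.** *Assume (C1)–(C3). Then, almost surely,*

$$\lim_{n\to\infty}k_n\sqrt{h/R}=\lim_{n\to\infty}k_n^{\rm mix}\sqrt{h/R}=\sigma_* .$$

*Moreover, for each $\tau<\sigma_*$ there is a constant $C$ such that, for large $n$, the following holds with probability at least $1-n^{-2}$. For every $2\le k\le\tau\sqrt{R/h}$, the estimate $\hat f_n^*$ satisfies (2) exactly and $\mathcal D(y)\le C$. In particular, no observation moves by more than $Ch$.*

**Proposition 2.** *Under (C1), $\sigma(K,\alpha)>0$. Also, $\sigma(K,\alpha)=\infty$ if and only if $t^\alpha1_{\{t>0\}}=\mu*K(t)$ almost everywhere for some positive measure $\mu$.*

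The next theorem shows that matching this many moments costs nothing in the rate of convergence.

**Theorem 2.** *Assume (C1)–(C3). Fix $\tau<\sigma_*$ and $0<s\le m$, and let $2\le k\le\tau\sqrt{R/h}$.*

*(i) If $f$ is Hölder of order $s$ near $x\in(a,b)$, then $E\{\hat f_n^*(x)-f(x)\}^2=O\{h^{2s}+(nh)^{-1}\}$.*

*(ii) If $f$ lies in the Sobolev space $H^s(\mathbb R)$, then $E\int(\hat f_n^*-f)^2=O\{h^{2s}+(nh)^{-1}\}$.*

*If $\bar\alpha<2s$, the choice $h\asymp n^{-1/(2s+1)}$ satisfies (C3) and gives the rate $n^{-2s/(2s+1)}$.*

### 3.2 Examples

#### 3.2.1 Kernels with Unbounded Support

If an even $K$ has unbounded support, no nonzero mixture of its translates vanishes on a half-line. By Proposition 2, $0<\sigma_*<\infty$ for all endpoint exponents. This covers the Gaussian, logistic and Laplace kernels.

For the Laplace kernel $K(t)=e^{-|t|}/2$ and $\alpha=0$, the constant has a closed form. Here $1/M(s)=1-s^2$, so $Q_0(G)=\int_0^\infty G^2+2G(0)G'(0)$. The Paley–Wiener theorem for radial functions on $\mathbb R^2$ identifies $\mathcal E_{\tau,0}$ isometrically with $L^2(0,Y)$, where $Y=\tau^2/4$, through

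$$G(t)=\int_0^Y\gamma(v)J_0(2\sqrt{vt})\,dv .$$

Hence $Q_0(G)=\int\gamma^2-2(\int\gamma)(\int v\gamma)$. Its minimum over unit vectors $\gamma$ is $1-Y^2(1/2+1/\sqrt3)$. So if $f$ is continuous and positive on $[a,b]$ and (C3) holds, then almost surely

$$k_n\sim2(4\sqrt3-6)^{1/4}\sqrt{R/h}\approx1.963\sqrt{R/h}.$$

#### 3.2.2 Kernels with Compact Support

Let the extreme points of the support of $K$ be $\pm1$. A measure $\mu$ as in Proposition 2 is locally finite and carried by $[1,\infty)$. If $K(t-1)=o(t^\alpha)$ as $t\downarrow0$, then also $\mu*K(t)=o(t^\alpha)$, so no such $\mu$ exists. In particular, $\sigma(K,0)<\infty$ for every kernel satisfying (C1).

For the Epanechnikov kernel, $\sigma(K,\alpha)<\infty$ whenever $\alpha<2$. The case $\alpha<1$ was just covered. For $1\le\alpha<2$, use $K''=\frac32(\delta_{-1}+\delta_1-1_{[-1,1]})$. The distribution $(t_+^\alpha)''=\mu*K''$ is not a bounded function near $0$, so $\mu$ has no bounded density near $1$. By positivity, $\mu*K''$ is then not bounded near $2$, a contradiction.

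For the triangular kernel, $t_+=\sum_{j\ge1}jK(t-j)$, and $t_+^\alpha$ is a mixture of translates of $t_+$ when $\alpha\ge1$. Thus $\sigma(K,\alpha)=\infty$ for $\alpha\ge1$. The choice of kernel can therefore change the order of $k_n$.

#### 3.2.3 Conclusions and Other Issues

When $\sigma_*<\infty$, Theorem 1 gives the first-order asymptotics of $k_n$. It also shows that reweighting, or adding more kernel centres, gains nothing to first order over small moves of the data.

When $\sigma_*=\infty$, we prove $k_n\sqrt h\to\infty$ but do not find the rate. Outside (C1)–(C3), our only result is Proposition 1. The minimization in Step 3 is nonconvex, and we make no claims about its computational cost or small-sample performance.

## References

Akhiezer, N. I. (1965). *The Classical Moment Problem*. Oliver and Boyd.

Braun, W. J. and Hall, P. (2001). Data sharpening for nonparametric inference subject to constraints. *J. Comput. Graph. Statist.* 10, 786–806.

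Choi, E. and Hall, P. (1999). Data sharpening as a prelude to density estimation. *Biometrika* 86, 941–947.

Curto, R. E. and di Dio, P. (2021). Time-dependent moments from the heat equation and a transport equation. arXiv:2108.03505.

Doosti, H. and Hall, P. (2016). Making a non-parametric density estimator more attractive, and more accurate, by data perturbation. *J. Roy. Statist. Soc. B* 78, 445–462.

Efron, B. and Tibshirani, R. (1996). Using specially designed exponential families for density estimation. *Ann. Statist.* 24, 2431–2461.

Gilboa, S. and Peled, R. (2015). Chebyshev-type quadratures for doubling weights. arXiv:1507.01505.

Hall, P. and Minnotte, M. C. (2002). High order data sharpening for density estimation. *J. Roy. Statist. Soc. B* 64, 141–157.

Hall, P. and Presnell, B. (1999). Density estimation under constraints. *J. Comput. Graph. Statist.* 8, 259–277.

Jones, M. C. (1991). On correcting for variance inflation in kernel density estimation. *Comput. Statist. Data Anal.* 11, 3–15.

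Kane, D. M. (2015). Small designs for path-connected spaces and path-connected homogeneous spaces. *Trans. Amer. Math. Soc.* 367.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* 17, 722–740.

Lubinsky, D. S. (2008). Universality limits at the hard edge of the spectrum for measures with compact support. *Int. Math. Res. Not.*

Maity, A. and Sengupta, D. A perturbation technique for sample moment matching in kernel density estimation.

Mastroianni, G. and Totik, V. (2000). Weighted polynomial inequalities with doubling and $A_\infty$ weights. *Constr. Approx.* 16, 37–71.

Nevai, P. (1979). Orthogonal polynomials. *Mem. Amer. Math. Soc.* 213.

Peled, R. (2009). Simple universal bounds for Chebyshev-type quadratures. arXiv:0903.4625.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 1981–2007.

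## 4 Appendix

### A.1. Proof of Proposition 1

On polynomials of degree at most $k$, the operator $U$ involves only the first $k$ moments of $K$. Put $y_i=X_i+\sum_{l<k}c_lX_i^l$. By Lemma 1, (2) reads

$$n^{-1}\sum_iy_i^j=\Lambda_n(x^j),\qquad 1\le j\le k .$$

These equations are polynomial in $c\in\mathbb C^k$, in $h$, and in the vector $\mathbf m$ of the first $k(k-1)$ sample moments. They hold at $c=0$, $h=0$ for every $\mathbf m$. The Jacobian in $c$ there is $(j\,\mathbf m_{j-1+l})_{j,l}$. At the population moments it is invertible, being a positive diagonal matrix times a positive definite Hankel matrix.

The holomorphic implicit function theorem gives a holomorphic solution $c(h,\mathbf m)$ with $c(0,\mathbf m)=0$, for $|h|<h_0$ and $\mathbf m$ near the population moments. By the strong law, the sample moments are eventually in this neighbourhood. Equating powers of $h$ determines the Taylor coefficients uniquely, because the Jacobian is invertible. That recursion is the definition of the $\phi_{nr}$. ∎

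### A.2. Polynomial inequalities

By an affine change of variable, assume from now on that $[a,b]=[-1,1]$. Constants $c,C$ may depend on fixed parameters, but not on $n$, $h$ or the polynomial. Let $\mathcal P_\tau$ denote the real polynomials of degree at most $\tau\sqrt{2/h}$. For $x\in\mathbb R$ put

$$\rho(x)=\big|1-|x|\big|,\qquad \omega=(1+\rho/h)^{-1},\qquad f_h(x)=(|1-x|+h)^{\alpha_+}(|1+x|+h)^{\alpha_-}.$$

Write $\|p\|_{(l)}=\int|p|\,\omega^lf$ and $\|p\|=\|p\|_{(0)}$. For $r\ge1$ define

$$p_r^*(x)=\sup\big\{|p(z)|:\ z\in\mathbb C,\ |z-x|\le r\sqrt{h(h+\rho(x))}+r^2h\big\}.$$

The next inequalities are of classical Plancherel–Pólya and Markov–Bernstein type; compare Mastroianni and Totik (2000).

**Lemma 2.** *Fix $\tau>0$ and $l\ge0$. For small $h$, all $p\in\mathcal P_\tau$, $r\ge1$ and $j\ge1$:*

*(i) $\|p_r^*\|_{(l)}\le Ce^{Cr}\|p\|_{(l)}$.*

*(ii) $h^{1+\alpha_\pm}|p(z)|\le Ce^{Cr}\|p\|_{(l)}$ if $|z\mp1|\le r^2h$. For real $\theta$, $h^{1+\alpha_\pm}|p(\pm\cos\theta)|\le C(1+|\theta|/\sqrt h)^C\|p\|_{(l)}$.*

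*(iii) $h^j\|p^{(j)}\|_{(l)}\le C^j\|p\|_{(l)}/j!$, and $h^j|p^{(j)}|\le j!\,\omega^{j/2}p_1^*$ pointwise.*

*(iv) If $p$ vanishes to order $N$ at both $\pm1$, then $h\|p'\|_{(l)}\le\varepsilon_N\|p\|_{(l)}$, where $\varepsilon_N\to0$ does not depend on $h$ or $p$.*

*Proof.* Let $T(\theta)=p(\cos\theta)$ and $\lambda=\tau\sqrt{2/h}$. Choose an even function $\kappa$ whose Fourier transform is smooth, nonnegative, supported in $[-2,2]$ and equal to one on $[-1,1]$. Then $|\kappa(u)|\le C_B(1+|u|)^{-B}e^{2|\Im u|}$ for every $B$, and $T=T*\lambda\kappa(\lambda\,\cdot)$. So for real $\theta$ and complex $\zeta$ with $|\zeta-\theta|\le Cr\sqrt h$,

$$|T(\zeta)|\le C_Be^{C_Br}\int_{\mathbb R}|T(\theta-t)|\,\lambda(1+\lambda|t|)^{-B}dt. \tag{3}$$

Let $v(\theta)=(f_h\omega^l)(\cos\theta)\,(|\sin\theta|+\sqrt h)$. Up to a power of $h$, this is comparable to a product of powers of $|\sin(\theta/2)|+\sqrt h$ and $|\cos(\theta/2)|+\sqrt h$. Hence $v(\theta)\le C(1+\lambda|t|)^Cv(\theta-t)$. With $I=\int_{-\pi}^\pi|T|v$, inequality (3) gives

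$$|T(\theta)|v(\theta)\le Ch^{-1/2}I,\qquad \int_{-\pi}^\pi\sup_{|\zeta-\theta|\le Cr\sqrt h}|T(\zeta)|\,v(\theta)\,d\theta\le Ce^{Cr}I. \tag{4}$$

By the first bound, points within $\delta\sqrt h$ of $\pi\mathbb Z$ contribute at most $I/2$ to $I$ if $\delta$ is a small constant. Elsewhere $v\le C(f\omega^l)(\cos\theta)|\sin\theta|$. Thus $I\le C\|p\|_{(l)}$.

Now write $x=\cos\theta$ and $z=\cos\zeta$ with $\theta,\Re\zeta\in[0,\pi]$. Since $|\sin u|\ge\frac2\pi{\rm dist}(u,\pi\mathbb Z)$,

$$|z-x|=2\Big|\sin\frac{\zeta-\theta}2\sin\frac{\zeta+\theta}2\Big|\ge c\,|\zeta-\theta|\max\big\{|\zeta-\theta|,\sqrt{\rho(x)}\big\}.$$

Every $z$ in the definition of $p_r^*(x)$ therefore has $|\zeta-\theta|\le Cr\sqrt h$, and (i) follows from (4).

For the first part of (ii), restrict the integral in (i) to points within $h$ of $\pm1$. The second part follows from the first bound in (4), since $v(0)\asymp h^{\alpha_++1/2}$ and $v(\pi)\asymp h^{\alpha_-+1/2}$.

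Cauchy's estimate with radius $j^2h$ gives $h^j|p^{(j)}|\le p_j^*/j!$, so (i) yields the first part of (iii). Radius $\sqrt{h(h+\rho)}$ gives the second. In particular, for $A\ge1$,

$$\int_{\rho\ge Ah}h|p'|\,\omega^lf\le CA^{-1/2}\|p\|_{(l)}. \tag{5}$$

For (iv), apply the Schwarz lemma to $p'$ on the discs $|z\mp1|\le2Ah$. By (ii) and (iii), the corresponding integral over $\rho<Ah$ is at most $C_A2^{-N}\|p\|_{(l)}$. Choose $A$ large and then $N$ large. ∎

We record three consequences of this argument.

*Regular operators.* Call $V=\sum_jv_j(h\partial)^j$ regular if its fixed coefficients grow at most geometrically. By (iii), a regular operator is bounded on $\mathcal P_\tau$ in each norm $\|\cdot\|_{(l)}$, uniformly in $h$. The operator $U$ is regular, and $U-1=(h\partial)^2V$ with $V$ regular.

*Entire functions.* Let $F$ be entire, with $T(u)=F(u^2)$ of exponential type at most $2\tau$ and $\int_0^\infty|F|t^\alpha dt<\infty$. Then $T\in L^1(\mathbb R)$ has spectrum in $[-2\tau,2\tau]$. The proof of (3) and (4) applies on $\mathbb R$ with $h=1$, $\lambda=2\tau$ and $v(u)=(1+|u|)^{2\alpha+1}$. Also, $|z-t|\le r^2$ implies $|\sqrt z-\sqrt t|\le r$ for one branch of the root. As in (iii),

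$$\int_0^\infty|F^{(j)}|\,t^\alpha dt\le\frac{C^j}{j!}\int_0^\infty|F|\,t^\alpha dt. \tag{6}$$

So $Q_\alpha$ is well defined on $\mathcal E_{\tau,\alpha}$ and continuous in the norm of $L^2(t^\alpha dt)$.

*Cutoff polynomials.* Given $\delta>0$ and an odd $N$, let $L=\lfloor\delta\sqrt{2/h}/(4mN)\rfloor$ and set

$$S(\cos\theta)=\frac{\sin L\theta}{L\sin\theta},\qquad \psi=(1-S^{4m})^N,\qquad \chi=1-\psi .$$

Then $\psi\in\mathcal P_\delta$ vanishes to order $N$ at $\pm1$. Since $N$ is odd, $\chi\ge0$ on all of $\mathbb R$. With constants depending on $\delta$ and $N$,

$$0\le\psi\le1\ \text{ and }\ \chi\le C\omega^{2m}\ \text{ on }[-1,1],\qquad \|\psi p\|\ge c\|p\|\quad(p\in\mathcal P_\tau). \tag{7}$$

The bound on $\chi$ follows from $\chi\le NS^{4m}$ and $|S|\le\min\{1,(L|\sin\theta|)^{-1}\}$. For the last bound, Lemma 2(ii) shows that $\{\rho\le\delta'h\}$ carries at most half of $\|p\|$ when $\delta'$ is a small constant. On the rest of $[-1,1]$, $|S|$ is bounded away from one.

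### A.3. The population problem

Let $\Lambda(p)=\int(Up)f$ and $c_\pm=\lim_{x\to\pm1}f(x)/(1\mp x)^{\alpha_\pm}$, with limits taken from inside the support. For a polynomial $q$, define its endpoint profiles

$$G_h^\pm(t)=(c_\pm h^{1+\alpha_\pm})^{1/2}\,q(\pm(1-ht)).$$

Passing from such profiles to entire functions is familiar from hard-edge universality (Lubinsky, 2008).

**Lemma 3.** *Let $h\to0$, and let $q=q_h$ satisfy $q^2\in\mathcal P_\tau$ and $\|q^2\|\to1$. Along a subsequence, $G_h^\pm\to G^\pm\in\mathcal E_{\tau,\alpha_\pm}$ locally uniformly in $\mathbb C$. Along any such subsequence, $E_\pm=\int_0^\infty(G^\pm)^2t^{\alpha_\pm}dt$ satisfy $E_++E_-\le1$, and*

$$\Lambda(q^2)\to1-E_+-E_-+Q_{\alpha_+}(G^+)+Q_{\alpha_-}(G^-).$$

*Proof.* Lemma 2(ii), applied to $q^2$, and Montel's theorem give the subsequence. Fatou's lemma gives $E_++E_-\le1$.

The functions $u\mapsto G_h^\pm(\{1-\cos(\sqrt{2h}\,u)\}/h)$ have spectrum in $[-\tau,\tau]$. By Lemma 2(ii) they are bounded on $\mathbb R$ by a fixed polynomial, so they converge to $G^\pm(u^2)$ as tempered distributions. By the Paley–Wiener–Schwartz theorem, the limits have type at most $\tau$.

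Finally, $\Lambda(q^2)=\|q^2\|+\int\{(U-1)q^2\}f$. Since $U-1$ is $h\partial$ times a regular operator, (5) bounds the part of the last integral over $\rho\ge Ah$ by $CA^{-1/2}$. The remaining part converges to

$$\sum_\pm\sum_{j\ge2}\beta_j\int_0^A\{(G^\pm)^2\}^{(j)}t^{\alpha_\pm}dt .$$

Indeed, each term converges, only even $j$ occur, and Lemma 2(iii) dominates the sum. Let $A\to\infty$, using (6). ∎

**Lemma 4.** *(a) If $\tau<\sigma_*$, there is $\eta\in(0,1/3)$ such that, for small $h$, $\Lambda(q^2)\ge3\eta\|q^2\|$ whenever $q^2\in\mathcal P_\tau$.*

*(b) If $\tau>\sigma_*$, there is $c>0$ such that, for small $h$, some nonzero $q^2\in\mathcal P_\tau$ has $\Lambda(q^2)\le-c\|q^2\|$.*

*Proof.* (a) Suppose not. Along a sequence $h\to0$ there are then $q^2\in\mathcal P_\tau$ with $\|q^2\|=1$ and $\limsup\Lambda(q^2)\le0$.

Choose $\delta>0$ with $\tau+2\delta<\sigma_*$. By Lemma 2(iv), choose an odd $N$ such that $\|(U-1)P\|\le\|P\|/2$ for every $P\in\mathcal P_{\tau+2\delta}$ vanishing to order $N$ at $\pm1$. For the corresponding cutoff, (7) gives

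$$\Lambda(\psi q^2)\ge\tfrac12\|\psi q^2\|\ge c .$$

Put $\tilde q=(1-\epsilon\psi)q$ with a small fixed $\epsilon\in(0,1/2)$. Then $\tilde q^2\in\mathcal P_{\tau+2\delta}$, $1/4\le\|\tilde q^2\|\le1$, and

$$\limsup\Lambda(\tilde q^2)\le-2c\epsilon+C\epsilon^2<0 .$$

Normalize $\tilde q$ and apply Lemma 3. The limit there is nonnegative because $\tau+2\delta<\sigma_*$, a contradiction.

(b) By symmetry assume $\sigma(K,\alpha_+)<\tau$. Choose $\tau'<\tau$ and $G\in\mathcal E_{\tau',\alpha_+}$ with $Q_{\alpha_+}(G)<0$. Multiply $G(u^2)$ by $\kappa(\delta u)/\kappa(0)$ with $\delta$ small, and normalize. By continuity of $Q_{\alpha_+}$ we may then assume that $Q_{\alpha_+}(G)<0$, that $\int_0^\infty G^2t^{\alpha_+}dt=1$, and that

$$|G(u^2)|\le C_B(1+|u|)^{-B}e^{\tau|\Im u|}\quad\text{for all }B .$$

By Poisson summation,

$$q(\cos\theta)=(c_+h^{1+\alpha_+})^{-1/2}\sum_{j\in\mathbb Z}G\Big(\frac{(\theta+2\pi j)^2}{2h}\Big)$$

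defines a polynomial of degree at most $\tau/\sqrt{2h}$. The decay of $G$ gives $G_h^+\to G$ and $G_h^-\to0$ locally uniformly. It also gives $|G_h^+(t)|\le C_B(1+t)^{-B/2}$ on $[0,2/h]$, so $\|q^2\|\to1$ by dominated convergence. Lemma 3 yields $\Lambda(q^2)\to Q_{\alpha_+}(G)<0$. ∎

### A.4. Proof of Theorem 1

**Step 1: from the population to the sample.** Cut $[-1,1]$ into equal cells of length between $\epsilon_nh/2$ and $\epsilon_nh$. Each cell $I$ has probability $\pi_I\ge c(\epsilon_nh)^{1+\bar\alpha}$. Let $\Omega_n$ be the event that $|P_n(I)-\pi_I|\le\epsilon_n\pi_I$ for all cells.

If $\epsilon_n\to0$ slowly enough, (C3) and Chernoff's inequality give $\Pr(\Omega_n)\ge1-n^{-2}$ for large $n$. So $\Omega_n$ holds eventually almost surely. We work on $\Omega_n$ with $n$ large.

For any continuous $F$,

$$\Big|\int F\,dP_n-\int Ff\Big|\le\sum_I\pi_I\big(\epsilon_n\sup_I|F|+{\rm osc}_IF\big). \tag{8}$$

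With Lemma 2 this gives, for each fixed $\tau$ and all $p\in\mathcal P_\tau$,

$$\int|p|\,dP_n\le2\|p\|,\qquad |\Lambda_n(p)-\Lambda(p)|\le C\epsilon_n\|p\|. \tag{9}$$

If $\tau>\sigma_*$, Lemma 4(b) and (9) give a square in $\mathcal P_\tau$ on which $\Lambda_n$ is negative. By Lemma 1, $k_n^{\rm mix}\le\tau\sqrt{2/h}$. This proves the upper bound.

For the rest of the proof, fix $\tau<\tau_1<\sigma_*$. It suffices to construct $y$ satisfying (2) for $k=\lfloor\tau\sqrt{2/h}\rfloor$ with $\mathcal D(y)\le C$.

**Step 2: a representing measure.** Take $\eta$ from Lemma 4(a) for $\tau_1$. Put $\Lambda'(p)=\Lambda_n(p)-\eta\int pf$ and $d=\lfloor\tau_1/\sqrt{2h}\rfloor$. By (9),

$$\Lambda'(q^2)\ge\eta\|q^2\|\qquad(\deg q\le d).$$

So $\Lambda'$ has a Gauss quadrature $\sum_{i\le d}\lambda_i\delta_{x_i}$ with real nodes and positive weights, exact through degree $2d-1$.

We locate its nodes. Let $q$ be the Lagrange basis polynomial of $x_i$, and let $P=(1-x^2)q^2$. Then $\lambda_i=\Lambda'(q^2)\ge\eta\|q^2\|$. The polynomial $P$ is a negative multiple of $\prod_j(x-x_j)^2$ plus a polynomial of degree at most $2d-1$. Hence

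$$(1-x_i^2)\lambda_i\ge\Lambda'(P)\ge-\|(U-1)P\|\ge-C\|P\|_{(1)}\ge-Ch\|q^2\|.$$

The second inequality uses (9) and $P\ge0$ on $[-1,1]$. The third uses $U-1=(h\partial)^2V$ and Lemma 2(i), (iii). The fourth uses $(1-x^2)\omega\le2h$.

It follows that $|x_i|\le1+Ch$. The measure $\mu=\eta f\,dx+\sum_i\lambda_i\delta_{x_i}$ represents $\Lambda_n$ through degree $2d-1$.

**Step 3: joining $\mu$ to the pilot.** Let $g=P_n*W_h$, so that $\bar f_n=g*K_h$. The function $g$ vanishes for $|x|>1+h$. By (8), $|g-f*W_h|\le C\epsilon_nf_h$. Thus $|g|\le Cf_h$, and (C2) gives a constant $A\ge1$ such that $g\ge f/2$ on $|x|\le1-Ah$. Let $\tilde g$ equal $g$ on that interval and $f$ elsewhere.

Take the cutoff $\psi$ with $\delta=(\tau_1-\tau)/2$ and an odd $N$ to be chosen. For $p\in\mathcal P_\tau$ put $P=\psi p\in\mathcal P_{\tau_1}$. By the moment conditions on $W$,

$$UP(x)-\int P(x+ht)W(t)\,dt=(h\partial)^{4m}V(hP')(x)$$

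for a regular $V$. So (9) and Lemma 2(i), (iii), (iv) give

$$\Big|\Lambda_n(P)-\int Pg\Big|\le Ch\|P'\|_{(2m)}\le C\varepsilon_N\|p\|_{(2m)} .$$

The function $g-\tilde g$ is supported in $\{\rho\le Ah\}$ and bounded by $Cf_h$. The Schwarz lemma and Lemma 2(ii) therefore give

$$\Big|\int P(g-\tilde g)\Big|\le C2^{-N}\|p\|_{(2m)} .$$

The constants in these two bounds do not depend on $N$. Fix $N$ so large that the functional $p\mapsto\Lambda_n(\psi p)-\int\psi p\,\tilde g$ is bounded by $\frac\eta2\|p\|_{(2m)}$ on $\mathcal P_\tau$. By the Hahn–Banach theorem it equals $\int p\,\xi$ for a function $\xi$ with $|\xi|\le\frac\eta2\omega^{2m}f$. Define

$$\nu=\chi\mu+(\psi\tilde g+\xi)\,dx .$$

Then

$$\int p\,d\nu=\Lambda_n(\chi p)+\Lambda_n(\psi p)=\Lambda_n(p)\qquad(p\in\mathcal P_\tau).$$

Since $\chi\ge0$ on $\mathbb R$, we also have $\nu\ge(\eta\chi+\psi/2-\eta/2)f\,dx\ge\frac\eta2f\,dx$. So $\nu$ is a probability measure on $\{|x|\le1+Ch\}$.

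We claim that

$$\int_{\pm x\ge0}\omega^{-m}\,d|\nu-g|\le Ch^{1+\alpha_\pm}. \tag{10}$$

Write $\nu-g=\chi\mu-\chi\tilde g+(\tilde g-g)+\xi$. The last three terms are bounded by $Cf_h\omega^{2m}$ and supported in $\{|x|\le1+h\}$. They satisfy (10) because $m>1+\bar\alpha$.

For the first term, use the polynomial

$$P_\pm=\chi\,(1\pm x)^m\{1+h^{-m}(1-x^2)^m\}.$$

It is nonnegative on $\mathbb R$, dominates $c\chi\omega^{-m}$ on $\pm x\ge0$, and has degree below $2d$. By (7) and (9),

$$\int P_\pm\,d\mu=\Lambda_n(P_\pm)\le C\|P_\pm\|\le C\int(1\pm x)^m\omega^mf\le Ch^{1+\alpha_\pm}.$$

This proves (10).

**Step 4: equal weights.** As in Peled (2009), we start from quantiles and correct them. Let $z_i$ be the $(i-\frac12)/n$ quantile of $\nu$. The empirical distribution function of the $z_i$ is within $1/n$ of the distribution function $F_\nu$.

Write $|q|_1=\int_{-1}^1|q|$. In this step we use Lemma 2 for the uniform density. Integration by parts gives a constant $C_1\ge1$ with

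$$\Big|n\int p\,d\nu-\sum_ip(z_i)\Big|\le\int_{|x|\le1+Ch}|p'|\le C_1|p'|_1\qquad(p\in\mathcal P_\tau).$$

Choose $C_2\ge1$ such that $|(q')_1^*|_1\le C_2|q|_1/h$ on $\mathcal P_\tau$. Cut $[-1,1]$ into equal cells whose length $\ell$ lies between $h/(32C_1C_2)$ and $h/(16C_1C_2)$. By (C3), each open cell has $\nu$-mass above $1/n$ and so contains some $z_i$. Select one from each cell, and let $\mathcal S$ be the set of selected indices. For $q\in\mathcal P_\tau$,

$$\ell\sum_{i\in\mathcal S}\sup_{|z-z_i|\le h}|q'(z)|\le\frac{C_2}{h}|q|_1,\qquad\text{and hence}\qquad |q|_1\le2\ell\sum_{i\in\mathcal S}|q(z_i)| . \tag{11}$$

By the second inequality and Hahn–Banach, any linear functional on $\mathcal P_\tau$ bounded by $t|p'|_1$ has the form $\sum_{i\in\mathcal S}e_ip'(z_i)$ with $\max|e_i|\le2t\ell$.

Start from $y=z$. Suppose that at stage $j\ge0$ the residual $n\int p\,d\nu-\sum_ip(y_i)$ is bounded by $t_j|p'|_1$, where $t_j=2^{-j}C_1$. Represent it as above and replace $y_i$ by $y_i+e_i$ for $i\in\mathcal S$. The accumulated move of each point is at most $4C_1\ell\le h$. By (11), the new residual is bounded by

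$$\sum_{i\in\mathcal S}|e_i|\,4C_1\ell\sup_{|z-z_i|\le h}|p''(z)|\le\frac{8C_1C_2\ell}{h}\,t_j|p'|_1\le t_{j+1}|p'|_1 .$$

The iteration therefore converges to a vector $y$ with zero residual, and Lemma 1 gives (2). At most $8C_1+2$ selected points cross any given location. So the empirical distribution function $F_y$ satisfies

$$\sup_x|F_y(x)-F_\nu(x)|\le C/n. \tag{12}$$

Relabel the $y_i$ in increasing order.

**Step 5: the bound on $\mathcal D$.** Since $K$ has bounded variation, (12) gives $|\hat f_y-\nu*K_h|\le C/(nh)$. Also $K_h(x-z)\le Ch^{-1}\omega(x)^m\omega(z)^{-m}$. With (10),

$$|\hat f_y-\bar f_n|\le C\{(nh)^{-1}+h^{\underline\alpha}\omega^m\}. \tag{13}$$

On $\Omega_n$ the sample extremes are within $o(h)$ of $\pm1$, and $n_0\asymp nh^{1+\underline\alpha}$. So the right side of (13) is comparable to $w$.

Let $F_n$ be the distribution function of $P_n$. It differs from $\int_{-\infty}^xg$ by at most $CP_n[x-h,x+h]$. Both $\nu$ and $g$ have total mass one, so (10), (12) and (C3) give

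$$|F_y(x)-F_n(x)|\le Chf_h(x)\qquad(|x|\le1).$$

For fixed $B\ge1$, a subinterval of $[-1,1]$ with length $Bh$ and endpoint $x$ has $P_n$-mass at least $cBhf_h(x)$, where $c$ does not depend on $B$. For a large constant $B$ it follows that $F_n(x-Bh)\le F_y(x)\le F_n(x+Bh)$ on $[-1,1]$. Together with $|y_i|\le1+Ch$, this gives $\max_i|y_i-X_{(i)}|\le Ch$.

Thus $\mathcal D(y)\le C$. This $y$ is feasible for every $k\le\tau\sqrt{2/h}$, so each minimizer obeys the same bound. Letting $\tau\uparrow\sigma_*$ completes the proof. ∎

### A.5. Proof of Theorem 2

The estimates $\hat f_n^*$ and $\bar f_n$ are always bounded by $C/h$ and have squared $L^2$ norm at most $C/h$. The complement of $\Omega_n$ therefore contributes $O\{(nh)^{-2}\}$ to either risk.

On $\Omega_n$, the bound $\mathcal D\le C$ gives (13) for $\hat f_n^*$. It also shows that both estimates have exponentially small $L^2$ norm outside $[-2,2]$. Hence, for fixed $x\in(-1,1)$,

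$$E\{\hat f_n^*(x)-\bar f_n(x)\}^2=O\{(nh)^{-2}+h^{2m}\},\qquad E\int(\hat f_n^*-\bar f_n)^2=O\{(nh)^{-2}+h^{2\underline\alpha+1}\}.$$

The kernel $H$ is bounded, decays exponentially and has vanishing moments of orders $1,\dots,4m$. The standard bias and variance bounds (Tsybakov, 2009, Chapter 1) give $\bar f_n$ the risk $O\{h^{2s}+(nh)^{-1}\}$ in both settings. This proves (i).

For (ii) it remains to check that $s\le\underline\alpha+1/2$. By Plancherel's theorem, the $m$th finite difference of $f$ with step $\pm t$ has $L^2$ norm $O(t^s)$. At points of the support within $t$ of $\pm1$, its modulus equals $f$. Its norm is therefore at least $ct^{\alpha_\pm+1/2}$. Let $t\to0$. ∎

### A.6. Proof of Proposition 2

Apply (6) with $\tau=1$ and dilate. For $G\in\mathcal E_{\tau,\alpha}$ this gives

$$\int_0^\infty|(G^2)^{(j)}|t^\alpha dt\le(C\tau^2)^j\int_0^\infty G^2t^\alpha dt .$$

So $Q_\alpha\ge0$ on $\mathcal E_{\tau,\alpha}$ for small $\tau$, and $\sigma(K,\alpha)>0$.

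Suppose that $t^\alpha1_{\{t>0\}}=\mu*K$. Then $K$ has compact support. For $G\in\mathcal E_{\tau,\alpha}$, put $F=G^2$ and $\tilde F=\sum_j\beta_jF^{(j)}$. Cauchy's estimate with radius $j^2$ gives $|F^{(j)}|\le C^{j+1}/j!$ on compact sets. The series for $M$ and $1/M$ may therefore be multiplied, giving $K*\tilde F=F$. By (6) and Fubini's theorem, $Q_\alpha(G)=\int G^2d\mu\ge0$. Hence $\sigma(K,\alpha)=\infty$.

Conversely, suppose that $\sigma(K,\alpha)=\infty$, and take $f\propto(1-x^2)^\alpha$ on $[-1,1]$. Lemma 4(a) and Gauss quadrature give probability measures $\mu_h$ such that $\mu_h*K_h$ and $f$ share their moments through order $2d$, where $d\sqrt h\to\infty$.

We use two classical facts. First, distributions sharing their moments through order $2d$ have distribution functions differing at $x$ by at most $1/\sum_{j\le d}p_j(x)^2$, where the $p_j$ are their common orthonormal polynomials. This is the Chebyshev–Markov–Stieltjes bound (Akhiezer, 1965, Chapter 2). Second, for the present $f$ and $|x|\le1$, that quantity is at most $Cd^{-1}(\sqrt{1-x^2}+d^{-1})^{2\alpha+1}$ (Nevai, 1979).

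Put $\Psi_h(t)=h^{-1-\alpha}\mu_h[1-ht,\infty)$. The two facts give, uniformly for $0\le t\le2/h$,

$$\Psi_h*K(t)=h^{-1-\alpha}\int_{1-ht}^1f+o(1)(1+t)^{\alpha+1/2}.$$

Using monotonicity for $t<0$, we get $\Psi_h*K(t)\to c\,t_+^{1+\alpha}$ for every real $t$, with $c>0$. Since $K$ is even and $\Psi_h\le h^{-1-\alpha}$, we also have

$$0\le\Psi_h\le2\,\Psi_h*K\le C(1+t_+)^{1+\alpha}\quad\text{on }\mathbb R .$$

Helly's theorem and dominated convergence produce a nondecreasing $\Psi$ with $\Psi*K=c\,t_+^{1+\alpha}$. Differentiating shows that a positive multiple of $d\Psi$ is the required measure. ∎
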